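\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{{\it Proof.} }
\newcommand{\qed}{{Q.E.D.}}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\law}{\mathcal L}
\newcommand{\Wi}{\mathbb W}
\newcommand{\ee}{{\bf e}}
\newcommand{\DTC}{{\rm DTC}}
\newcommand{\Var}{{\rm Var}}

\begin{document}

\title{Information flow from individual units bounds the memory and the collective information of a noisy oscillator network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much collective behavior can be produced by the information that individual units send to a network? We study noisy phase oscillators with smooth, uniformly nondegenerate pairwise couplings and bounded total input per unit. Let $\cE$ be the sum, over the $n$ units, of the stationary transfer entropy rate from a unit to the rest. After a time of order $\log(2+n/\cE)$, the memory of the initial state and the dual total correlation are both at most of order $\cE\log(2+n/\cE)$. Given an order parameter carrying no more information than this, the entire network is within relative entropy $O(\cE)$ of independence. The bounds are uniform in time and require no detailed balance, weak coupling or stability. The logarithm cannot be removed. If the couplings are multiples of the derivative of one symmetric potential, opposite links never have opposite signs, and outputs are bounded too, then the sum of Liang's cumulative information flows is comparable to $\cE$ and obeys the same law. As an application, the transfer entropies of the intact network bound the memory that survives the suppression of any set of nodes.
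\end{abstract}

\maketitle

\section{Introduction}

Networks of noisy units, such as neurons, cellular clocks and generators, can do things that none of their members can. A single noisy oscillator soon forgets its phase, whereas a synchronized population keeps it for a very long time. A basic aim of network studies is to relate such collective behavior to the contributions of the individual units, and so to learn which of them the network cannot do without.

Degree is not a reliable guide \cite{Tanaka}, and removing units is often impossible in practice. Liang \cite{Liang2021} therefore proposed to measure the importance of a unit by the information flowing from it to the rest of the network. He derived a formula for this ``cumulative information flow'' within the theory of \cite{LK,Liang2016}, and found that it picks out the critical nodes among six Stuart-Landau oscillators. Transfer entropy \cite{Schreiber} can be used in the same way. Behind the proposal lies an unproved premise: that these flows, each a rate attached to one unit, control what the network does as a whole over long times. Here we prove a sharp form of it.

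Collective behavior is a departure from independence, and much is known about such departures. A Gibbs measure with interactions of low complexity is a mixture of nearly product measures, with little information in the mixing variable \cite{Eldan,Austin2019}; see also \cite{Augeri}. For interactions of low rank, Eldan's bounds are logarithmic in the size of the system. These results rest on the explicit equilibrium density, which is lost once links are directed or natural frequencies differ. Austin \cite{Austin2020} obtains such a mixture for any law with small dual total correlation \cite{Han}, but that quantity must first be bounded. Arnese and Lacker \cite{AL} prove near independence of typical small groups of units under log-concavity or a variance inequality.

For dynamics, the closest work is that of Lacker, Yeung and Zhou \cite{LYZ}, in the line of the relative entropy method \cite{JW}. They compare the law of a weighted network with a single product measure, the error for the whole network being governed by the sum of the squared weights. Their estimates hold on bounded time intervals, and uniformly in time under further hypotheses. Some such hypotheses are necessary, since a synchronized network ends up far from every product measure. Long-time results in the synchronized regime, such as \cite{BGP,DT}, use the known structure and stability of the attractor of the Kuramoto model.

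We need no knowledge of the attractors. We consider noisy phase oscillators with smooth pairwise couplings, under a bound on the total input to each unit and a nondegeneracy condition. Let $\cE$ be the sum of the unit-to-network transfer entropy rates. The main result, Theorem~\ref{thm:main}, says that after a logarithmic time the network holds at most a constant times
$$\cE\log(2+n/\cE)$$
nats of collective information. This is true whether one counts memory of the initial state, information shared among the units, or the information in an order parameter given which the units are nearly independent. For the directed networks called sign-consistent below, the sum of Liang's flows may replace $\cE$. This rests on a quantitative converse to his principle of nil causality, valid far from equilibrium (Theorem~\ref{thm:liang}).

Section~\ref{sect:flow} gives the setting and finds the size of the two kinds of flow. Section~\ref{sect:est} shows how to estimate the collective state from a signal of low information rate. The main theorem follows in section~\ref{sect:main}. In section~\ref{sect:app} it is applied to Kuramoto oscillators and shown to be sharp. Section~\ref{sect:summary} is a summary.

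\section{Information flow summed over the entire network}\label{sect:flow}

Consider $n$ units with states in $\T=\mathbb R/2\pi\mathbb Z$, governed by
\begin{equation}\label{eq:gov}
dX_i=F_i(X)\,dt+\sqrt2\,dB_i,\qquad F_i(x)=f_i(x_i)+\sum_{j\ne i}\Gamma_{ij}(x_i,x_j),
\end{equation}
where the $B_i$ are independent Wiener processes and $f_i$, $\Gamma_{ij}$ are smooth. We set $\Gamma_{ii}=0$. Integrals and densities refer to normalized Lebesgue measure. There is a unique stationary density $\rho$, which is smooth and positive. We write $X_{-j}$ for $X$ without its $j$th component, and $X[0,t]$ for a path.

Let $(e_k)_{k\in\mathbb Z}$ be the real orthonormal Fourier basis, with $e_k$ of frequency $|k|$. For $\Gamma(x,y)=\sum\hat\Gamma_{kl}e_k(x)e_l(y)$ put
$\|\Gamma\|^2=\sum(1+|k|)^8(1+|l|)^8\hat\Gamma_{kl}^2$. Our two conditions are
\begin{align}
\sup|f_i|+\sum_j\|\Gamma_{ij}\|&\le L&&\text{for all }i,\tag{A}\\
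\|\Gamma_{ij}\|&\le L\iint|\partial_y\Gamma_{ij}(x,y)|\,dx\,dy&&\text{for all }i,j.\tag{B}
\end{align}
Condition (B) says that a link really depends on its source. It holds, for a suitable $L$, if $\Gamma_{ij}=w_{ij}\Gamma$ with arbitrary real weights and a fixed $\Gamma$ with $\partial_y\Gamma\not\equiv0$. The number $L$ may be arbitrarily large. The letters $c,C$ denote positive constants depending only on $L$, and $a\asymp b$ means $cb\le a\le Cb$. Put
$$\gamma_j=\Big(\sum_i\|\Gamma_{ij}\|^2\Big)^{1/2},\qquad K_0=\sum_j\min(\gamma_j,\gamma_j^2).$$
The $\gamma_j$ need not be bounded as $n$ grows, so hubs are allowed.

The map $\ee(y)=((1+|k|)^{-3}e_k(y))_k$ is twice continuously differentiable from $\T$ to $\ell^2$, and
\begin{equation}\label{eq:W}
\Gamma_{ij}(x,y)=\langle\ee(x),W_{ij}\ee(y)\rangle,\qquad W_{ij}=\tilde W_{ij}\Lambda,\qquad\|\tilde W_{ij}\|_{\rm HS}\le\|\Gamma_{ij}\|.
\end{equation}
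Here $\Lambda$ is diagonal with entries $(1+|l|)^{-1}$, and HS denotes the Hilbert-Schmidt norm.

Entropy, mutual information and relative entropy are written $H$, $I$ and $D$. The law of a random variable is $\law$, and $\Wi$ denotes Wiener measure with the appropriate amplitude and starting point. We use the chain rule, data processing, and the following standard facts; see \cite{LS} for the first two.
\begin{enumerate}
\item[(F1)] Let $P,Q$ be the laws of two well-posed It\^o equations, possibly path dependent, with the same initial law and the same constant noise amplitudes $s_k$. If the drifts differ by $d$, then $D(P\|Q)\le\frac12E_P\int\sum_k(d_k/s_k)^2dt$. For bounded $d$ equality holds, and the second moment of the likelihood ratio is bounded in terms of $\sup\int\sum_k(d_k/s_k)^2dt$.
\item[(F2)] A subvector of $X$ is an It\^o process in its own filtration. Its drift is the conditional expectation of the original drift.
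\item[(F3)] $D(P\|Q)=\sup_\varphi\,(E_P\varphi-\log E_Qe^\varphi)$, over bounded $\varphi$.
\item[(F4)] $I(U;V)\le E\,D(\law(V|U)\|Q)$ for every probability measure $Q$.
\end{enumerate}

\subsection{Cumulative information flow}

In this subsection $X$ has law $\rho$. For a set $S$ of units, let $E_S$ denote expectation conditional on the units outside $S$. For $i\notin S$ let
$$b_{iS}=\partial_i\log\rho(x_S|x_{S^c})=\partial_i\log\rho-E_S\,\partial_i\log\rho,$$
and define
$$T_S=\sum_{i\notin S}E[F_ib_{iS}],\qquad J_S=\sum_{i\notin S}Eb_{iS}^2 .$$
We write $j$ for $\{j\}$. An integration by parts gives
$$T_j=-E\sum_{i\ne j}\frac1{\rho_{-j}}\,\partial_i(F_i\rho_{-j}),$$
where $\rho_{-j}$ is the density of $X_{-j}$. This is Liang's flow from unit $j$ to the rest under additive noise \cite{Liang2021}. Let $\cT=\sum_jT_j$.

\begin{lemma}\label{lem:sum}
The set function $J_S-T_S$ is additive in $S$, and $\cT=\sum_jJ_j$.
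\end{lemma}

\pf Put $v=F-\nabla\log\rho$. Stationarity means that
\begin{equation}\label{eq:stat}
E[v\cdot\nabla\varphi]=0\quad\text{for all smooth }\varphi .
\end{equation}
The choice $\varphi=\log\rho(x_S|x_{S^c})$ gives $J_S-T_S=\sum_{k\in S}E[v_k\,\partial_k\log\rho]$. The choice $\varphi=\log\rho$ shows that these terms add up to zero over the whole network. \qed

The terms $E[v_k\partial_k\log\rho]$ are the flows used in stochastic thermodynamics \cite{Horowitz}. By the principle of nil causality, there is no flow without coupling. The next result goes in the opposite direction. Call the network {\it sign-consistent} if
\begin{equation}\tag{C}
\Gamma_{ij}=w_{ij}\,\partial_xG(x,y),\qquad w_{ij}w_{ji}\ge0,\qquad\sup|f_i|+\sum_j(|w_{ij}|+|w_{ji}|)\le L,
\end{equation}
where $G$ is smooth and symmetric, $\partial_x\partial_yG\not\equiv0$ and $w_{ii}=0$. An example is a Kuramoto network, $G=\cos(x-y)$, with unequal frequencies and nonnegative directed weights obeying the bound in (C). Under (C), constants may also depend on $G$, and (A) and (B) hold with $L$ replaced by such a constant.

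\begin{theorem}\label{thm:liang}
Under {\rm(C)}, $\ \cT\asymp\sum_{i,j}w_{ij}^2\asymp K_0$.
\end{theorem}

\pf Write $\|w\|^2=\sum w_{ij}^2$. Here $\gamma_j^2\asymp\sum_iw_{ij}^2\le L^2$, so $K_0\asymp\|w\|^2$. Let $\|\cdot\|_2$ be the norm of $L^2(\rho)$, and let $\alpha_{ij}=\|b_{ij}\|_2$ for $i\ne j$. Then $\sum\alpha_{ij}^2=\cT$ by Lemma~\ref{lem:sum}. Since $E_jb_{ij}=0$, only the term $\Gamma_{ij}$ of $F_i$ contributes to $T_j$, and
\begin{equation}\label{eq:Tj}
|T_j|\le C\gamma_j\sqrt{J_j}.
\end{equation}
Summing gives $\cT\le C\|w\|\sqrt\cT$, which is the upper bound. The lower bound takes four steps.

{\it Step 1: conditional densities are not too small.} We use a shift argument of the kind in \cite{Wang}. Let ${\bf 1}_i$ be the $i$th coordinate vector and $\theta\in[0,2\pi]$. Compare the stationary process on $[0,1]$ with $X(t)+t\theta{\bf 1}_i$. The drifts of their equations differ by a vector of squared length at most $C(1+\gamma_i^2)\le C$. By (F1) and conditioning on the endpoint, $\|\rho(\cdot-\theta{\bf 1}_i)/\rho\|_2\le C$. Averaging over $\theta$ gives $\|1/\rho(x_i|x_{-i})\|_2\le C$. So, if $\bar E_i$ denotes the uniform average over $x_i$,
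\begin{equation}\label{eq:FE}
E\,\bar E_i|\varphi|=E\frac{|\varphi|}{\rho(X_i|X_{-i})}\le C\|\varphi\|_2 .
\end{equation}

{\it Step 2: from one unit to two.} Fix $S=\{i,j\}$ with $i\ne j$, and let
$\Sigma_{ij}=(\gamma_i+\gamma_j)(\sqrt{J_i}+\sqrt{J_j})$.
The function $\bar E_iE_j\varphi$ does not depend on $x_S$, and
$$\varphi-\bar E_iE_j\varphi=(\varphi-E_i\varphi)+\bar E_i(E_i\varphi-E_j\varphi).$$
Hence, by (\ref{eq:FE}),
$$E|\varphi-E_S\varphi|\le2E|\varphi-\bar E_iE_j\varphi|\le C(\|\varphi-E_i\varphi\|_2+\|\varphi-E_j\varphi\|_2).$$
With $\varphi=\partial_k\log\rho$ and $k\notin S$, this reads $E|b_{kS}|\le C(\alpha_{ki}+\alpha_{kj})$. Therefore
\begin{equation}\label{eq:L1}
\sum_{k\notin S}(|w_{ki}|+|w_{kj}|)\,E|b_{kS}|\le C\Sigma_{ij},
\end{equation}
and in particular $|T_S|\le C\Sigma_{ij}$. The additivity in Lemma~\ref{lem:sum} turns this first-moment estimate into a second-moment estimate. Using (\ref{eq:Tj}),
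\begin{equation}\label{eq:JS}
J_S=T_S+(J_i-T_i)+(J_j-T_j)\le J_i+J_j+C\Sigma_{ij}.
\end{equation}

Next let $\psi_j=E_j\ee(X_j)$, $m_j=E_S\ee(X_j)$ and $m_i=E_S\ee(X_i)$. We have $\partial_i\psi_j=E_j[\ee(X_j)b_{ij}]$. Also $m_j$ is an average of $\psi_j$ over $x_i$, so $|\psi_j-m_j|\le2\pi\bar E_i|\partial_i\psi_j|$. Thus
\begin{equation}\label{eq:psi}
\|\partial_i\psi_j\|_2+E|\psi_j-m_j|\le C\alpha_{ij}.
\end{equation}

{\it Step 3: a test function for one link.} Write $G(x,y)=\langle\ee(x),\mathsf G\ee(y)\rangle$, with $\mathsf G$ bounded and symmetric. We apply (\ref{eq:stat}) to
$$\varphi=\langle\ee(x_i)-m_i,\ \mathsf G(\ee(x_j)-m_j)\rangle .$$
For $k\notin S$ we have $\partial_km_i=E_S[\ee(X_i)b_{kS}]$, and likewise for $m_j$. So $|\partial_k\varphi|\le CE_S|b_{kS}|$. Because both factors of $\varphi$ are centered, $E_S\partial_k\varphi=0$. We may therefore replace $v_k$ by $\Gamma_{ki}+\Gamma_{kj}-b_{kS}$ in $E[v_k\partial_k\varphi]$. By (\ref{eq:L1}) and (\ref{eq:JS}),
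\begin{equation}\label{eq:others}
\sum_{k\notin S}|E[v_k\partial_k\varphi]|\le C(\Sigma_{ij}+J_i+J_j).
\end{equation}

For the index $i$, write $\partial_i\varphi=a_{ij}+\chi$, where
$$a_{ij}=\partial_xG(x_i,x_j)-E_j\partial_xG(X_i,X_j),\qquad\chi=\langle\ee'(x_i),\mathsf G(\psi_j-m_j)\rangle .$$
Integration by parts and (\ref{eq:psi}) give $|E[v_i\chi]|=|E[F_i\chi+\partial_i\chi]|\le C\alpha_{ij}$. Since $E_ja_{ij}=0$, we also have $E[v_ia_{ij}]=w_{ij}Ea_{ij}^2-E[b_{ij}a_{ij}]$. Hence
\begin{equation}\label{eq:own}
\big|E[v_i\partial_i\varphi]-w_{ij}Ea_{ij}^2\big|\le C\alpha_{ij}.
\end{equation}
The same holds with $i$ and $j$ exchanged, by the symmetry of $\mathsf G$.

We claim that $Ea_{ij}^2\ge c$. The continuous function
$$\omega(x)=\int\Big|\partial_xG(x,y)-\int\partial_xG(x,y')\,dy'\Big|\,dy$$
is not identically zero, and $\omega(x_i)\le2\bar E_j|a_{ij}|$. Applying (\ref{eq:FE}) first to $\sqrt{\omega(x_i)}$ and then, with the index $j$, to $a_{ij}$, we get $c\le E\omega(X_i)\le C\|a_{ij}\|_2$. This proves the claim.

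{\it Step 4: summation.} Let $s_{ij}=|w_{ij}|+|w_{ji}|$. The two main terms in (\ref{eq:own}) cannot cancel, because $w_{ij}w_{ji}\ge0$. So (\ref{eq:stat}), (\ref{eq:others}) and (\ref{eq:own}) yield
$$s_{ij}\le C(\alpha_{ij}+\alpha_{ji}+\Sigma_{ij}+J_i+J_j).$$
Multiply by $s_{ij}$ and sum over $i\ne j$. The rows and columns of $(s_{ij})$ sum to at most $L$, so the Cauchy-Schwarz inequality gives $\|w\|^2\le C(\|w\|\sqrt\cT+\cT)$. Hence $\|w\|^2\le C\cT$. \qed

The sign condition cannot be dropped from this theorem. If $G=\cos(x-y)$, the $f_i$ are constant and $w$ is antisymmetric, then $F$ is divergence free. In that case $\rho\equiv1$ and every $T_j$ vanishes.

\subsection{Transfer entropy}

For general networks we use a flow that is not subject to such cancellation. The transfer entropy from unit $j$ to the rest during $[0,t]$, for a given initial law, is
$$\cE_j[0,t]=\frac14\int_0^t\sum_{i\ne j}E\,\Var\big(F_i(X(s))\,\big|\,X_{-j}[0,s]\big)\,ds .$$
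Its rate in the stationary process is
$$\cE_j=\frac14\sum_{i\ne j}E\,\Var\big(F_i(X(0))\,\big|\,X_{-j}(-\infty,0]\big),\qquad\text{and we put}\quad\cE=\sum_j\cE_j .$$

\begin{theorem}\label{thm:te}
Under {\rm(A)}, $\cE_j[0,t]\le C(1+t)\min(\gamma_j,\gamma_j^2)$ for every initial law. Under {\rm(A)} and {\rm(B)},
$$\cE_j\asymp\min(\gamma_j,\gamma_j^2),\qquad\text{and hence}\qquad\cE\asymp K_0 .$$
\end{theorem}

\pf Write $\gamma=\gamma_j$, and assume $\gamma>0$, since otherwise both flows vanish. Lift $X_j$ to the real line, with $X_j(0)\in[0,2\pi)$.

{\it Upper bounds.} Clearly $\cE_j[0,t]\le C\gamma^2t$, so let $\gamma\ge1$. Given $\mathcal B=(X_j(0),B_j)$, the path of $X_j$ is a non-anticipating functional of $X_{-j}$. By (F1) and (F2), as in \cite{KZZ},
$$\cE_j[0,t]=I\big(\mathcal B;X_{-j}[0,t]\,\big|\,X_{-j}(0)\big).$$
With an independent Wiener process $B'$, let $dY=\gamma\varepsilon\,dt+dB'$, where $\varepsilon=X_j-Y$ and $Y(0)=0$. It\^o's formula gives $\frac d{dt}E\varepsilon^2\le-\gamma E\varepsilon^2+C$, so $\gamma\int_0^tE\varepsilon^2\le C(1+t)$. Adjoining $Y$ to $X_{-j}$ can only increase the mutual information. Apply (F4), taking for $Q$ the law under which $Y$ is a Wiener process and drives the other units in place of $X_j$. By (F1),
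$$\cE_j[0,t]\le C\gamma^2\int_0^tE\varepsilon^2\le C\gamma(1+t).$$
In the stationary process $t\cE_j\le\cE_j[0,t]$, so letting $t\to\infty$ bounds $\cE_j$.

{\it Lower bound.} Let $X$ be stationary. Remove the drifts of units $i$ and $j$ for one unit of time. The pair then has a density bounded below, and the likelihood ratio has bounded second moment. By the Cauchy-Schwarz inequality, $E\varphi(X_i,X_j)^2\ge c(\iint|\varphi|)^2$ for every $\varphi$. So (B) gives
\begin{equation}\label{eq:nondeg}
\sum_iE|\partial_y\Gamma_{ij}(X_i,X_j)|^2\ge c\gamma^2 .
\end{equation}

Let $\eta=\eta_0\min(1,1/\gamma)$, with $\eta_0$ a small constant. Put $y_0=X_j(0)$ and $\Psi(y)=(\Gamma_{ij}(X_i(\eta),y))_{i\ne j}$. Then $|\Psi'|,|\Psi''|\le C\gamma$ and $E|X_j(\eta)-y_0|^2\le C\eta$. For small $\eta_0$, (\ref{eq:nondeg}) therefore gives $E|\Psi'(y_0)|^2\ge c\gamma^2$. Hence there are constants $a,p>0$, independent of $\eta_0$, such that the event $\mathcal N=\{|\Psi'(y_0)|\ge a\gamma\}$ has probability at least $p$.

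Let $P$ be the true law on $[0,\eta]$. Let $Q$ be the law under which $X_j$ has no drift and the other units see it frozen at $y_0$. By (F1), $D(P\|Q)\le C(\eta+\gamma^2\eta^2)\le C\eta_0$. Under $Q$ we have $X_j(\eta)=y_0+\sqrt{2\eta}Z$, where $Z$ is standard normal and independent of $\mathcal G=\sigma(X(0),X_{-j}[0,\eta])$. For $|Z|\le2$,
$$\Psi(X_j(\eta))=\Psi(y_0)+\sqrt{2\eta}\,Z\,\Psi'(y_0)+O(\gamma\eta).$$
Let $\hat\Psi$ be any $\mathcal G$-measurable vector. On $\mathcal N$, for small $\eta_0$, the inequality $|\Psi(X_j(\eta))-\hat\Psi|\le a\gamma\sqrt\eta/4$ forces either $|Z|>2$ or $Z$ to lie in a $\mathcal G$-measurable interval of length $1/\sqrt2$. This has conditional probability less than $1/2$. Using Pinsker's inequality twice,
$$P\big(|\Psi(X_j(\eta))-\hat\Psi|>a\gamma\sqrt\eta/4\big)\ge p/2-C\sqrt{\eta_0}\ge p/4 .$$
By the Markov property, conditioning on $\mathcal G$ predicts $\Psi(X_j(\eta))$ at least as well as conditioning on the whole past of $X_{-j}$. So $\cE_j\ge c\gamma^2\eta=c\eta_0\min(\gamma,\gamma^2)$. \qed

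The reason to add up the flows is that their sum is the rate at which shared information is produced. The dual total correlation \cite{Han} is
\begin{equation}\label{eq:dtc}
\DTC(X)=H(X)-\sum_jH(X_j|X_{-j})=\sum_jI(X_j;X_{>j}|X_{<j}).
\end{equation}
It is the part of the entropy that is not private to any unit. It is defined for arbitrary random variables, and does not increase when a function is applied to each component separately \cite{Austin2020}.

\begin{corollary}\label{cor:growth}
Under {\rm(A)}, for a deterministic initial state,
$$\DTC(X(t))\le\DTC(X[0,t])=\sum_j\cE_j[0,t]\le C(1+t)K_0 .$$
\end{corollary}

\pf Let $P$ be the path law. Since $\Wi$ is a product measure,
$$\DTC(X[0,t])=(n-1)D(P\|\Wi)-\sum_jD(P_{-j}\|\Wi_{-j}).$$
By (F1) and (F2), $D(P\|\Wi)=\frac14\int\sum_iEF_i^2$, while $D(P_{-j}\|\Wi_{-j})$ is the same sum over $i\ne j$, with $F_i$ replaced by $E[F_i|X_{-j}[0,s]]$. Subtracting gives the equality. The inequalities follow from monotonicity and Theorem~\ref{thm:te}. \qed

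This bound grows with $t$. We now have to show that the shared information stops accumulating in the state of the network.

\section{Estimation of the collective state}\label{sect:est}

We construct an observer that models the units as independent and corrects the model with noisy measurements of a few collective modes. Feedback on finitely many modes is familiar from data assimilation \cite{AOT}; for nudging of mean-field equations, see \cite{LYS}. Refining the measurements as the error falls is an idea from quantized control \cite{BL}. Separating the large singular values of an interaction from the small ones is also used for equilibrium spin systems \cite{KLR}. Here we must control both the relative entropy of the entire network and the information used.

\begin{theorem}\label{thm:obs}
Assume {\rm(A)}, and let $K>0$ and $K\ge K_0$. There are an integer $r\le CK$ and a non-anticipating map $Y\mapsto(\mu^Y_t)_{t\ge0}$, from continuous paths in $\mathbb R^r$ to product measures on $\T^n$, with the following property. Start the network at time $-1$ from any law. Then a process $Y$ can be generated from $X$ and independent noise, without acting on $X$, so that for all $t\ge0$
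\begin{align}
D_t:=E\,D\big(\law(X(t)|Y[0,t])\,\big\|\,\mu_t^Y\big)&\le C(K+ne^{-ct}),\label{eq:track}\\
E\,D\big(\law(Y[0,t]|X)\,\big\|\,\Wi\big)&\le CK(1+t).\label{eq:rate}
\end{align}
The map $Y\mapsto\mu^Y$ does not depend on the initial law.
\end{theorem}

Two lemmas are needed. The first uses the Gaussian linearization of \cite{HKZ}.

\begin{lemma}\label{lem:conc}
Let $\mu$ be a product measure. Let $\zeta(x)=(\zeta_j(x_j))_j\in(\ell^2)^n$ have mean zero under $\mu$, with $|\zeta_j|\le b$. For every Hilbert-Schmidt operator $\mathsf A$ and every probability measure $\nu$,
$$E_\nu|\mathsf A\zeta|^2\le4b^2\|\mathsf A\|_{\rm op}^2D(\nu\|\mu)+2b^2\|\mathsf A\|_{\rm HS}^2 .$$
\end{lemma}

\pf By approximation, take $\mathsf A\neq0$ of finite rank. Hoeffding's lemma gives $E_\mu e^{\langle z,\zeta\rangle}\le e^{b^2|z|^2/2}$. Let $Z$ be standard Gaussian on the range of $\mathsf A$, and let $\lambda=1/(4b^2\|\mathsf A\|_{\rm op}^2)$. Then
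$$E_\mu e^{\lambda|\mathsf A\zeta|^2}=E_ZE_\mu e^{\sqrt{2\lambda}\langle\mathsf A^*Z,\zeta\rangle}\le\det(1-2\lambda b^2\mathsf A\mathsf A^*)^{-1/2}\le e^{2\lambda b^2\|\mathsf A\|^2_{\rm HS}}.$$
Now apply (F3). \qed

\begin{lemma}\label{lem:hyper}
For every $L'$ there is $\tau$ with the following property. Let $\mathsf Q$ be the transition kernel, over a time $\tau$, of $n$ independent diffusions on $\T$. Suppose their noise amplitude is $\sqrt2$, and their drifts are bounded by $L'$, continuous in time and Lipschitz in space. Then for every product measure $\mu$ and every $\varphi\ge0$,
$$\|\mathsf Q\varphi\|_{L^8(\mu)}\le\|\varphi\|_{L^2(\mu\mathsf Q)} .$$
\end{lemma}

\pf The inequality tensorizes by Minkowski's inequality \cite{Beckner}, so let $n=1$. By Aronson's two-sided Gaussian bounds \cite{Aronson}, the transition density over unit time lies between two positive constants depending only on $L'$. By Doeblin's argument, the laws from any two starting points are exponentially close in total variation at time $\tau-1$. One more unit of time makes their densities uniformly close. So, for large $\tau$, the density of $\mathsf Q(x,\cdot)$ with respect to $\mu'=\mu\mathsf Q$ lies in $[7/8,9/8]$ for all $x$.

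Normalize $\varphi=1+u$ with $\int u\,d\mu'=0$. Then $\int\mathsf Qu\,d\mu=0$ and
$$|\mathsf Qu|\le\tfrac18\|u\|_{L^1(\mu')}\le\tfrac18\min(2,\|u\|_{L^2(\mu')}).$$
Since $(1+z)^8\le1+8z+247z^2$ for $|z|\le1$,
$$\int(\mathsf Q\varphi)^8d\mu\le1+4\|u\|^2_{L^2(\mu')}\le\big(1+\|u\|^2_{L^2(\mu')}\big)^4=\|\varphi\|^8_{L^2(\mu')}.$$
\qed

{\it Proof of Theorem~\ref{thm:obs}.}

{\it Step 1: the collective modes.} Let $g(x)=(\ee(x_j))_j$, and let $W$ be the operator on $(\ell^2)^n$ with blocks $W_{ij}$. With $h=Wg$,
$$F_i(x)=f_i(x_i)+\langle\ee(x_i),h_i(x)\rangle,\qquad|h_i|\le R_0:=L\sup|\ee| .$$
Let $W=\sum_k\sigma_k{\bf u}_k{\bf v}_k^*$ be the singular value decomposition, with $\sigma_1\ge\sigma_2\ge\dots$. Split $W=W'+W''$, where $W'$ consists of the block columns with $\gamma_j>1$. By (\ref{eq:W}), block column $j$ has Hilbert-Schmidt norm at most $\gamma_j$, and trace norm at most $\gamma_j\|\Lambda\|_{\rm HS}$. So $\sum\sigma_k(W')\le CK_0$ and $\sum\sigma_k(W'')^2\le K_0$. Weyl's inequality $\sigma_{2k}\le\sigma_{2k-1}\le\sigma_k(W')+\sigma_k(W'')$ then gives $\sum\min(\sigma_k,\sigma_k^2)\le CK_0$. After multiplying $K$ by a constant, we may assume that this sum is at most $K$.

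We shall choose a small $\delta\in(0,1)$ and then a large $\kappa\ge1/\delta$, both depending only on $L$. Until they are chosen, the constants $C$ are independent of them. Let $\sigma_1,\dots,\sigma_r$ be the singular values exceeding $\delta$, and let $W_\delta=\sum_{k>r}\sigma_k{\bf u}_k{\bf v}_k^*$. Then
\begin{equation}\label{eq:spec}
r\le K/\delta^2,\qquad\sum_{k\le r}\sigma_k\le K/\delta,\qquad\|W_\delta\|_{\rm op}\le\delta,\qquad\|W_\delta\|_{\rm HS}^2\le K .
\end{equation}

{\it Step 2: the observer.} Take $\tau$ from Lemma~\ref{lem:hyper}, with $L'=L+R_0\sup|\ee|$. On the window $[p\tau,(p+1)\tau)$, $p=0,1,\dots$, set
$$V_p=\max(2^{-p}C_0n,\ \kappa^3K/\delta),\qquad\beta(t)=\Big(\frac{\delta V_p}{\kappa^3K}\Big)^{1/2}\ge1 .$$
The constant $C_0$ is fixed below. Given a path $Y$, put $\xi_k(t)=\kappa\int_0^t\beta\,dY_k$ for $k\le r$. This is defined pathwise, since $\beta$ is piecewise constant. Define $\mu_t=\mu^Y_t=\bigotimes_i\mu_{i,t}$, starting from the uniform measure, by
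\begin{gather*}
\partial_t\mu_i=\partial_y^2\mu_i-\partial_y(\hat F_i\mu_i),\qquad\hat F_i(t,y)=f_i(y)+\langle\ee(y),\hat h_i(t)\rangle,\\
\hat h=\mathsf P\Big(W\bar g+\sum_{k\le r}\sigma_k\xi_k{\bf u}_k\Big),\qquad\bar g(t)=\int g\,d\mu_t .
\end{gather*}
Here $\mathsf P$ is the projection onto the convex set $\{h:|h_i|\le R_0\text{ for all }i\}$, so that $|\hat F_i|\le L'$. This is a McKean-Vlasov equation with bounded Lipschitz coefficients. Picard iteration gives a unique solution, with $\bar g$ a non-anticipating Lipschitz functional of $Y$ on each bounded interval. Generate $Y$ from $Y(0)=0$ by
\begin{equation}\label{eq:Y}
dY_k=\beta^{-1}\sigma_k\varepsilon_k\,dt+dB'_k,\qquad\varepsilon_k=\langle{\bf v}_k,g(X)-\bar g\rangle-\xi_k ,
\end{equation}
where $B'$ is a Wiener process independent of $X$. This equation has a unique strong solution, with finite moments of all orders.

Define
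$$M_t=\sum_{k\le r}\sigma_k^2E\varepsilon_k^2,\qquad\Phi_t=\sum_{k\le r}\sigma_kE\varepsilon_k^2,\qquad A_t=\sum_iE|F_i(X)-\hat F_i(t,X_i)|^2 .$$
Comparison with free diffusion on $[-1,0]$ gives $D_0\le Cn$, by (F1) and the boundedness of the heat kernel. Also $\Phi_0\le E[\,|W(g-\bar g)|\,|g-\bar g|\,]\le Cn$. Fix $C_0$ so that both are at most $C_0n$. We prove by induction that
\begin{equation}\label{eq:ind}
D_{p\tau}\le V_p,\qquad\Phi_{p\tau}\le V_p .
\end{equation}
Assume this for $p$. Write $V=V_p$, $t_0=p\tau$, $t_1=t_0+\tau$, and
$$\Delta=\int_{t_0}^{t_1}\Big(\frac{A_t}4+\frac{M_t}{2\beta^2}\Big)dt<\infty .$$

{\it Step 3: entropy over one window.} We claim that
\begin{equation}\label{eq:ent}
D_t\le V+\Delta\quad(t_0\le t\le t_1),\qquad D_{t_1}\le V/4+2\Delta .
\end{equation}
Let $P$ be the true law of $(X[t_0,t_1],Y[0,t_1])$. Let $Q$ agree with $P$ on $\mathcal F=\sigma(X(t_0),Y[0,t_0])$. After $t_0$, under $Q$, let $Y$ have no drift and $X_i$ have drift $\hat F_i$. By (F1), $D(P\|Q)\le\Delta$. Under $Q$ and given $Y$, the units move independently, and their transition kernel carries $\mu_{t_0}$ to $\mu_t$. Call this kernel $\mathsf Q^Y$ when $t=t_1$.

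Change $Q$ to $Q'$ by drawing $X(t_0)$ from $\mu_{t_0}$, given $Y[0,t_0]$. Then $D(P\|Q')\le D_{t_0}+\Delta$, and under $Q'$ the law of $X(t)$ given $Y[0,t]$ is $\mu_t$. Data processing and the chain rule give the first inequality in (\ref{eq:ent}).

For the second we pass from hypercontractivity to entropy contraction, as in \cite{AG}. Let $\varphi(Y,x)$ be bounded above and away from zero, with $\int\varphi^2d\mu_{t_1}^Y=1$ for every $Y$. Let $\psi=E_Q[\varphi(Y,X(t_1))|\mathcal F]$. This is the average of $\mathsf Q^Y\varphi(X(t_0))$ over the Wiener increments of $Y$ after $t_0$. Jensen's inequality and Lemma~\ref{lem:hyper} give $\int\psi^8d\mu_{t_0}\le1$. Apply (F3) conditionally on $\mathcal F$, and then conditionally on $Y[0,t_0]$:
$$E_P\log\varphi\le\Delta+E_P\log\psi,\qquad8E_P\log\psi\le D_{t_0}.$$
Thus $E_P\log\varphi^2\le2\Delta+V/4$. By (F3), the supremum of the left side over $\varphi$ is $D_{t_1}$. This proves (\ref{eq:ent}).

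{\it Step 4: the estimation error.} The projection $\mathsf P$ is 1-Lipschitz and fixes $h(X)$. Moreover,
$$h(X)-W\bar g-\sum_{k\le r}\sigma_k\xi_k{\bf u}_k=\sum_{k\le r}\sigma_k\varepsilon_k{\bf u}_k+W_\delta(g(X)-\bar g).$$
Apply Lemma~\ref{lem:conc} to the last term, conditionally on $Y[0,t]$. By (\ref{eq:spec}) and $K\le V/\kappa$,
\begin{equation}\label{eq:A}
A_t\le C(M_t+\delta^2D_t+V/\kappa).
\end{equation}
It\^o's formula gives
$$d\varepsilon_k=(q_k-\kappa\sigma_k\varepsilon_k)\,dt+\sqrt2\sum_j\langle{\bf v}_{k,j},\ee'(X_j)\rangle\,dB_j-\kappa\beta\,dB_k',$$
where $q_k=\langle{\bf v}_k,\zeta+\tilde\zeta\rangle$ and
$$\zeta_j=(\ee''+\hat F_j\ee')(X_j)-\int(\ee''+\hat F_j\ee')\,d\mu_j,\qquad\tilde\zeta_j=(F_j-\hat F_j)\,\ee'(X_j).$$
Apply Lemma~\ref{lem:conc} to $\zeta$, with $\mathsf A$ the projection onto the span of ${\bf v}_1,\dots,{\bf v}_r$. It gives $\sum_{k\le r}Eq_k^2\le C(D_t+r+A_t)$. The quadratic variation of $\varepsilon_k$ grows at rate at most $C+\kappa^2\beta^2$. Using $2\sigma_k\varepsilon_kq_k\le\kappa\sigma_k^2\varepsilon_k^2+q_k^2/\kappa$, we obtain
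$$\dot\Phi_t\le-\kappa M_t+\frac C\kappa(D_t+r+A_t)+(C+\kappa^2\beta^2)\frac K\delta .$$
Our choice of $V$ and $\beta$ gives $r\le V$ and makes the last term at most $CV/\kappa$. By (\ref{eq:ent}) and (\ref{eq:A}), for large $\kappa$,
\begin{equation}\label{eq:Phi}
\dot\Phi_t\le-\frac\kappa2M_t+\frac C\kappa(V+\Delta).
\end{equation}

{\it Step 5: closing the induction.} Integrating (\ref{eq:Phi}) over the window, with $\Phi_{t_0}\le V$, gives $\int M_t\,dt\le C(V+\Delta)/\kappa$. Together with (\ref{eq:ent}), (\ref{eq:A}) and $\beta\ge1$, this yields
$$\Delta\le C(\delta^2+1/\kappa)(V+\Delta).$$
Choose $\delta$, and then $\kappa$, so that the coefficient is at most $1/9$. Then $\Delta\le V/8$, and (\ref{eq:ent}) gives $D_{t_1}\le V/2$. Since $M_t\ge\delta\Phi_t$, (\ref{eq:Phi}) also gives
$$\Phi_{t_1}\le e^{-\kappa\delta\tau/2}V+CV/\kappa\le V/2$$
if $\kappa$ is large enough. As $V/2\le V_{p+1}$, this proves (\ref{eq:ind}).

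Throughout window $p$ we have $D_t\le9V_p/8$, which is (\ref{eq:track}). By (F1) and (\ref{eq:Y}), the left side of (\ref{eq:rate}) is at most $\int_0^tM_s/(2\beta^2)\,ds$. Each window contributes at most $CV_p/(\kappa\beta^2)=C\kappa^2K/\delta$ to this integral. Since $\delta$ and $\kappa$ depend only on $L$, (\ref{eq:rate}) follows. \qed

\section{The collective information that a network can hold}\label{sect:main}

The observer halves its error bound in each window at a cost of $O(K)$ nats. About $\log(n/K)$ windows bring the error from order $n$ down to order $K$. This gives the main result.

\begin{theorem}\label{thm:main}
Let $K>0$, and suppose that one of the following holds:
\begin{enumerate}
\item[\rm(a)] condition {\rm(A)}, and $K\ge K_0$;
\item[\rm(b)] conditions {\rm(A)} and {\rm(B)}, and $K=\cE$;
\item[\rm(c)] condition {\rm(C)}, and $K=\cT$.
\end{enumerate}
Put $\ell=\log(2+n/K)$. Then, for every initial law and every $t\ge C\ell$,
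\begin{equation}\label{eq:main}
I(X(0);X(t))\le CK\ell,\qquad\DTC(X(t))\le CK\ell .
\end{equation}
Moreover, for each such $t$ there are a random variable $\Theta$ and product measures $\mu^\Theta$ such that
\begin{equation}\label{eq:order}
I(X(t);\Theta)\le CK\ell,\qquad E\,D\big(\law(X(t)|\Theta)\,\big\|\,\mu^\Theta\big)\le CK .
\end{equation}
\end{theorem}

\pf By Theorems~\ref{thm:liang} and \ref{thm:te}, cases (b) and (c) reduce to (a) with $K$ multiplied by a constant. In case (a), choose $t_*\le C\ell$ so that the right side of (\ref{eq:track}) is at most $CK$ at time $t_*$. Let $s=t_*+1$ and $t\ge s$.

Switch the observer on at time $t-t_*$, and let $\Theta$ be its record $Y$ up to time $t$. Then (\ref{eq:order}) follows from (\ref{eq:track}), (\ref{eq:rate}) and (F4).

Next let $\nu=\int\mu_{t_*}^Y\,\Wi(dY)$, and let $P_s(x,\cdot)$ be the transition kernel of the network. Start the network from $x$ one unit of time before the observer. Compare the joint law of the record and the final state with $\Wi(dY)\mu_{t_*}^Y$. By the chain rule and convexity, their relative entropy is at most the sum of the left sides of (\ref{eq:track}) and (\ref{eq:rate}). Discarding the record gives
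$$\sup_xD(P_s(x,\cdot)\|\nu)\le CK\ell .$$
The measure $\nu$ does not depend on $x$. So (F4) gives $I(X(0);X(s))\le CK\ell$ for every initial law, and data processing extends this to all $t\ge s$.

Finally, conditioning reduces entropy, so (\ref{eq:dtc}) gives
$$\DTC(X(t))\le I(X(t-s);X(t))+\DTC\big(X(t)\,\big|\,X(t-s)\big).$$
The first term has just been bounded. The second is at most $C(1+s)K$ by Corollary~\ref{cor:growth}. \qed

By Fano's inequality, the first bound also limits the number of initial patterns that can be reliably told apart at time $t$: its logarithm is at most $C(1+K\ell)$. The theorem also has a consequence for interventions that have not been carried out.

\begin{corollary}\label{cor:remove}
Assume {\rm(A)} and {\rm(B)}. Suppress a set $S$ of units, either by deleting them with their links or by freezing them at arbitrary values. Let $K=\sum_{j\notin S}\cE_j$, where the $\cE_j$ are the flows in the intact network, and suppose $K>0$. Then the surviving network satisfies the conclusions of Theorem~\ref{thm:main} with this $K$.
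\end{corollary}

\pf Absorb any frozen inputs into the $f_i$. The surviving network satisfies (A) with $L$ replaced by a constant, and no $\gamma_j$ has increased. By Theorem~\ref{thm:te}, applied to the intact network, its $K_0$ is at most $CK$. Apply case (a). \qed

\section{Application to networks of coupled Kuramoto oscillators}\label{sect:app}

Consider
\begin{equation}\label{eq:kur}
dX_i=\Big(\Omega_i+\sum_jw_{ij}\sin(X_j-X_i)\Big)dt+\sqrt2\,dB_i ,
\end{equation}
the usual phase model for diffusively coupled Stuart-Landau oscillators.

First take a graph with degrees $d_i\ge1$ and bounded frequencies. Let $w_{ij}=\lambda/d_i$ for neighbors $i\sim j$, with $\lambda>0$ fixed. Then
$$\cE_j\asymp\min(\gamma_j,\gamma_j^2),\qquad\gamma_j^2\asymp\sum_{i\sim j}d_i^{-2},$$
with constants depending also on $\lambda$. A node of large degree $d$ whose neighbors also have degree $d$ has a flow of order $1/d$. A node of degree two attached to a leaf has a flow of order one. This is in line with the observation in \cite{Tanaka,Liang2021} that sparsely connected nodes can matter more than hubs.

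If all degrees are at least $d$, then $K_0\le Cn/d$. After a time of order $\log(2+d)$, the memory and the dual total correlation are then $O(\log(2+d)/d)$ per unit, whatever the collective dynamics may be. For a star, $\sum w_{ij}^2$ is of order $n$, but $\cE\asymp\sqrt n$, so the theorem is informative there too.

Synchronized groups show that the bounds cannot be improved in general.

\begin{theorem}\label{thm:sharp}
Let $n=kN$, with $N$ even and larger than an absolute constant. In {\rm(\ref{eq:kur})} take $\Omega_i=0$ and $k$ disjoint groups of size $N$, with $w_{ij}=24/N$ for distinct units in the same group and $w_{ij}=0$ otherwise. Then $\cT\asymp\cE\asymp k$. In the stationary state, each of the following is at least $ck\log N$:
\begin{enumerate}
\item[\rm(i)] $I(X(0);X(t))$, for $0\le t\le\sqrt N$;
\item[\rm(ii)] $\DTC(X)$;
\item[\rm(iii)] $I(X;\Theta)+E\,D(\law(X|\Theta)\|\mu^\Theta)$, for any $\Theta$ and any product measures $\mu^\Theta$.
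\end{enumerate}
\end{theorem}

\pf Condition (C) holds with $L=48$, and $\sum w_{ij}^2\asymp k$. This gives the size of the flows.

Within one group let $R=N^{-1}\sum_je^{\mathrm ix_j}$. The process is reversible, with $\rho\propto e^{12N|R|^2}$. Restricting all phases to $[-\pi/4,\pi/4]$ shows that the normalizing constant is at least $e^{6N}4^{-N}$. Hence $P(|R|<1/2)\le(4e^{-3})^N\le5^{-N}$.

We use the following observation twice. Let $\Xi,\Xi'$ be complex random variables such that $\Xi$ has a rotation invariant law, $P(|\Xi|\ge1/4)\ge3/4$, and $E|\Xi-\Xi'|^2\le\epsilon^2/4$. The event $\{|\Xi|\ge1/4,\ |\Xi-\Xi'|\le\epsilon\}$ has probability at least $1/2$. Under the product of the marginals it has probability at most $C\epsilon$. By data processing,
\begin{equation}\label{eq:circle}
I(\Xi;\Xi')\ge\tfrac12\log(1/\epsilon)-C .
\end{equation}

Reversibility gives $E|R(X(t))-R(X(0))|^2\le2tE|\nabla R|^2=2t/N$. For $t\le\sqrt N$, (\ref{eq:circle}) gives a memory of at least $\frac18\log N-C$ per group. The groups are independent, so (i) follows.

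Next let $R_1,R_2$ be the averages of $e^{\mathrm ix_j}$ over the two halves of a group. By exchangeability, $E|R_1-R_2|^2=4(1-E\cos(X_1-X_2))/N\le8/N$. In particular $P(|R_1|\ge1/4)\ge3/4$ for large $N$, and (\ref{eq:circle}) gives $I(R_1;R_2)\ge\frac14\log N-C$. If $S$ consists of the first half of every group, then $I(X_S;X_{S^c})\ge ck\log N$. Listing the units of $S$ first in (\ref{eq:dtc}) shows that $\DTC(X)\ge I(X_S;X_{S^c})$, which proves (ii). For (iii), note that
$$I(X_S;X_{S^c})\le I(X;\Theta)+I(X_S;X_{S^c}|\Theta),$$
and that the last term is at most $E\,D(\law(X|\Theta)\|\mu^\Theta)$. \qed

For large $N$, the interval in (i) extends well beyond the waiting time $C\log N$ of Theorem~\ref{thm:main}. So the factor $\log(2+n/K)$ is needed in all three places where it multiplies $K$.

\section{Summary}\label{sect:summary}

We have shown that the information flows from individual units to a network limit its collective behavior. For the noisy phase networks (\ref{eq:gov}) satisfying (A) and (B), the transfer entropy rate from unit $j$ to the rest is
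$$\cE_j\asymp\min(\gamma_j,\gamma_j^2),\qquad\gamma_j^2=\sum_i\|\Gamma_{ij}\|^2 .$$
With $\cE=\sum_j\cE_j>0$, for every initial law and all $t\ge C\log(2+n/\cE)$,
$$I(X(0);X(t))+\DTC(X(t))\le C\,\cE\log(2+n/\cE).$$
An order parameter carrying at most this much information leaves the units independent up to a total of $C\cE$ nats. Under (C), the sum $\cT$ of Liang's cumulative flows is comparable to $\sum w_{ij}^2$ and may replace $\cE$. Synchronized Kuramoto groups show that the order $\cE\log(2+n/\cE)$ is attained.

These are upper bounds. A small total flow rules out a large collective memory, but a large flow need not produce one. The constants depend on the ratio of drift to noise through $L$, and the flows are the exact ones, not their linear estimators. Units with unbounded amplitudes, including the full Stuart-Landau model, are not covered. It also remains open whether $\cT$ bounds the stationary dual total correlation when opposite links may have opposite signs.

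\begin{thebibliography}{99}
\bibitem{Tanaka} G. Tanaka, K. Morino and K. Aihara, Sci. Rep. {\bf 2}, 232 (2012).
\bibitem{Liang2021} X. S. Liang, Measuring the importance of individual units in producing the collective behavior of a complex network, Chaos {\bf 31}, 093123 (2021).
\bibitem{LK} X. S. Liang and R. Kleeman, Phys. Rev. Lett. {\bf 95}, 244101 (2005).
\bibitem{Liang2016} X. S. Liang, Phys. Rev. E {\bf 94}, 052201 (2016).
\bibitem{Schreiber} T. Schreiber, Phys. Rev. Lett. {\bf 85}, 461 (2000).
\bibitem{Eldan} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, arXiv:1811.11530.
\bibitem{Austin2019} T. Austin, Ann. Probab. {\bf 47}, 4002 (2019).
\bibitem{Augeri} F. Augeri, A transportation approach to the mean-field approximation, arXiv:1903.08021.
\bibitem{Austin2020} T. Austin, Multi-variate correlation and mixtures of product measures, arXiv:1809.10272.
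\bibitem{Han} T. S. Han, Inform. Control {\bf 36}, 133 (1978).
\bibitem{AL} M. Arnese and D. Lacker, Approximate independence of typical marginals of high-dimensional probability measures, arXiv:2611.07460.
\bibitem{LYZ} D. Lacker, L. C. Yeung and F. Zhou, Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation, arXiv:2409.08882.
\bibitem{JW} P.-E. Jabin and Z. Wang, Invent. Math. {\bf 214}, 523 (2018).
\bibitem{BGP} L. Bertini, G. Giacomin and C. Poquet, Probab. Theory Relat. Fields {\bf 160}, 593 (2014).
\bibitem{DT} F. Delarue and A. Tse, Uniform in time weak propagation of chaos on the torus, arXiv:2104.14973.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, {\it Statistics of Random Processes I}, 2nd ed. (Springer, 2001), Chaps. 6 and 7.
\bibitem{Horowitz} J. M. Horowitz, Multipartite information flow for multiple Maxwell demons, arXiv:1501.05549.
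\bibitem{Wang} F.-Y. Wang, Ann. Probab. {\bf 42}, 994 (2014).
\bibitem{KZZ} T. T. Kadota, M. Zakai and J. Ziv, IEEE Trans. Inform. Theory {\bf 17}, 368 (1971).
\bibitem{AOT} A. Azouani, E. Olson and E. S. Titi, J. Nonlinear Sci. {\bf 24}, 277 (2014).
\bibitem{LYS} L. Lyu, X. Yu and H. Schaeffer, Multiscale nudging: from macroscopic observations to microscopic dynamics, arXiv:2606.06809.
\bibitem{BL} R. W. Brockett and D. Liberzon, IEEE Trans. Automat. Control {\bf 45}, 1279 (2000).
\bibitem{KLR} F. Koehler, H. Lee and A. Risteski, Sampling approximately low-rank Ising models: MCMC meets variational methods, Proc. Conference on Learning Theory (2022).
\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang, Electron. Commun. Probab. {\bf 17}, no. 52 (2012).
\bibitem{Beckner} W. Beckner, Ann. of Math. {\bf 102}, 159 (1975).
\bibitem{Aronson} D. G. Aronson, Ann. Scuola Norm. Sup. Pisa {\bf 22}, 607 (1968).
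\bibitem{AG} R. Ahlswede and P. G\'acs, Ann. Probab. {\bf 4}, 925 (1976).
\end{thebibliography}

\end{document}
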